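# Polynomial Regret Lower Bounds for Decentralized Teams with Exp-Concave Costs and Gradient Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who sees the whole gradient has $O(d\log T)$ regret against Lipschitz exp-concave costs on a bounded set. Jordan, Lin and Zhou decentralize the online Newton step under a curvature condition that splits across agents. We show that, for regret against time-varying costs, no algorithm allows this condition to be replaced by exp-concavity itself. Consider three agents who each control one coordinate of a common least-squares cost and see only their own partial derivative. Against an oblivious adversary, their worst-case regret is $\tilde\Omega(T^{2/5})$, even with shared randomness and arbitrary signalling through actions. For deterministic agents it is $\tilde\Omega(\sqrt T)$, which online gradient descent matches. Both bounds persist if the agents may pool their gradients at a price of one unit per exchange. In this priced model, both exponents are exact for general exp-concave costs in fixed dimension. For randomized teams that never communicate, the exponent remains between $2/5$ and $1/2$.

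## 1 Introduction

A team of $N$ agents learning from gradient feedback repeats two steps:

1. In round $t$, agent $i$ picks $x_i^t$ from a convex compact set $\mathcal X_i\subset\mathbb R^{d_i}$. This determines a joint action $x^t\in\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$.
2. The team pays $f_t(x^t)$, and agent $i$ observes only its own block $\nabla_if_t(x^t)$ of the gradient.

The costs form an arbitrary fixed sequence, and performance is measured by
$$\mathrm{Regret}(T)=\sum_{t=1}^Tf_t(x^t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

For convex and strongly convex costs, splitting the decision is harmless. Online gradient descent (OGD) acts separately on each factor of $\mathcal X$, so the team inherits its $O(\sqrt T)$ and $O(\log T)$ bounds (Zinkevich, 2003; Hazan et al., 2007). For exp-concave costs, the online Newton step (ONS) has regret $O(d\log T)$, but it uses products of different agents' gradients.

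Jordan, Lin and Zhou (2023) let each agent run its own ONS. They analyze this scheme in *exp-concave games* (their Definition 4.5), in which the profile $v$ of individual gradients satisfies, for some $\gamma>0$,
$$\langle x'-x,v(x')-v(x)\rangle\ge\gamma\sum_{i=1}^N\Big(\langle v_i(x),x_i'-x_i\rangle^2+\langle v_i(x'),x_i'-x_i\rangle^2\Big).\tag{1.1}$$
If every $\nabla f_t$ satisfies (1.1), their scheme has team regret $O(d\log T)$; see Remark 2.2. However, exp-concavity of $f_t$ gives only a weaker inequality, with each sum of squares replaced by the square of a sum. This leads to our question: *can decentralized agents obtain polylogarithmic regret from exp-concavity alone?*

A counterexample to one algorithm does not settle this. Each agent's action changes the others' gradients, so the agents can talk through the cost function. Exp-concavity helps them do so, because it bounds the gradient noise in terms of the curvature that carries the signal. Nevertheless, the answer is no, already for three scalar agents.

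### 1.1 Related Work

The closest work is that of Jordan et al. (2023). Their multi-agent theorems concern convergence in a fixed game, and our results leave those rates untouched. We address whether their single-agent regret guarantee for exp-concave costs survives decentralization. Kjellqvist and Gattami (2022) obtain logarithmic regret by gradient descent in stochastic linear-quadratic teams. Signalling through actions goes back to Witsenhausen (1968).

In networked online learning, agents usually choose whole decision vectors and talk to their neighbors in every round. For exp-concave costs in that model, Qiu et al. (2026) prove a lower bound that depends on the network and is logarithmic in $T$. Kanade et al. (2012) and van der Hoeven et al. (2022) study limited communication for experts and for convex costs, respectively.

Under a switching budget, randomization helps against oblivious adversaries (Kalai and Vempala, 2005; Geulen et al., 2010; Sherman and Koren, 2021). We borrow lazy sampling from this literature. Its learners see the losses when deciding whether to switch, whereas our agents must decide from partial gradients. Our algorithm also applies continuous exponential weights to surrogates built from local information, as is done in bandit convex optimization (Bubeck et al., 2021). Our lower bound combines Hellinger distance with a product structure, following an idea from information complexity (Bar-Yossef et al., 2004).

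### 1.2 Our Contributions

The table gives the worst-case rates for $N\ge3$ agents and fixed $d$, ignoring logarithmic factors. An *exchange* is a round after which the agents pool their observations.

| Team | Regret, no exchanges | Regret plus number of exchanges |
|---|---|---|
| Deterministic | $T^{1/2}$ | $T^{1/2}$ |
| Randomized, shared seed | between $T^{2/5}$ and $T^{1/2}$ | $T^{2/5}$ |

The lower bounds use quadratic costs on $[-1,1]^3$ and exact partial gradients. They also imply that polylogarithmic regret requires $T/\mathrm{polylog}(T)$ exchanges. We know of no earlier lower bound for this problem beyond the centralized logarithmic one.

## 2 Lower Bounds for Three Agents

### 2.1 Basic Definitions and Notations

Each $\mathcal X_i$ has nonempty interior, $D$ is the diameter of $\mathcal X$, and $L=\log T$ with $T\ge3$.

**Definition 2.1.** A differentiable cost $f$ is *admissible* if $e^{-f}$ is concave on $\mathcal X$ and $\|\nabla f\|\le1/D$ on $\mathcal X$.

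At the end of any round, any agent may request an exchange. If one does, all agents learn everything observed so far. Let $S(T)$ be the number of exchanges, and for a price $\lambda\in(0,1]$ set
$$\mathrm{Cost}_\lambda(T)=\mathrm{Regret}(T)+\lambda S(T).$$
In a *deterministic team*, each agent's actions and requests are measurable functions of its own information. A *randomized team* also shares a random seed, which covers private randomization. Teams know $T$, $\lambda$ and $\mathcal X$.

**Remark 2.2.** Suppose that $v=\nabla f_t$ satisfies (1.1), and write $r_i^t=\langle\nabla_if_t(x^t),x_i^t-x_i\rangle$. Integrating (1.1) along a segment gives
$$f_t(x^t)-f_t(x)\le\sum_i\big(r_i^t-\tfrac\gamma2(r_i^t)^2\big).$$
ONS with parameter $\gamma$ bounds the sum over $t$ of the $i$th term by $O(d_i\log T)$, for fixed $\gamma$ and $D$ (Hazan et al., 2007). So (1.1) gives logarithmic team regret without exchanges.

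### 2.2 Regret Lower Bounds

**Theorem 2.3.** *There are absolute constants $c,C>0$ with the following property. Let $N=3$, $\mathcal X_i=[-1,1]$, $T\ge C$ and $CL^2/T\le\lambda\le1$.*

*(a) For every randomized team, some fixed sequence of admissible quadratic costs gives*
$$\mathbb E[\mathrm{Cost}_\lambda(T)]\ge c\,(\lambda T)^{2/5}/L^{6/5}.$$

*(b) For every deterministic team, some fixed sequence of admissible quadratic costs gives*
$$\mathrm{Cost}_\lambda(T)\ge c\sqrt{\lambda T}/L^2.$$

*Both claims hold even if an exchange reveals all past cost functions.*

Taking $\lambda=1$ bounds the regret of teams that never request an exchange.

**Corollary 2.4.** *Let $T$ be large and $1\le R\le\frac c2T^{2/5}/L^{6/5}$. If a team on $[-1,1]^3$ has expected regret at most $R$ on every admissible sequence, then $\mathbb E[S(T)]=\Omega\big(T/(R^{3/2}L^3)\big)$ on some admissible sequence.*

*Proof.* Choose $\lambda$ so that the bound in (a) equals $2R$. Then $\lambda\,\mathbb E[S(T)]\ge R$. ∎

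### 2.3 The Hard Instance

Place the agents on a path with agent 2 in the middle. Write $\delta=(\delta_1,\delta_3)$, where $\delta_j=x_j-x_2$. For *labels* $a^t=(a_1^t,a_3^t)$ and a *drift* $|z^t|\le1$, let
$$h_t(x)=\tfrac12(\delta_1+a_1^t)^2+\tfrac12(\delta_3+a_3^t)^2+\tfrac12(1+z^tx_3)^2.$$
We write the labels as $a_1=\xi_1+u$ and $a_3=\xi_3-u$. We call them *Gaussian* when all the $\xi_1^t,\xi_3^t,u^t$ are independent standard normals. With $y_j=\delta_j+\xi_j$, the three agents observe
$$y_1+u,\qquad-(y_1+y_3),\qquad y_3+w,\qquad\text{where }w=-u+z(1+zx_3).\tag{2.1}$$

Compare with the better of the two actions $\pm(1,1,1)$. Since $x_3=x_1+\delta_3-\delta_1$ and $|z(\delta_3-\delta_1)|\le\|\delta\|^2/4+2z^2$, the cost for the sequence $h_t$ is at least
$$\underbrace{\sum_t\Big(\tfrac14\|\delta^t\|^2+\langle a^t,\delta^t\rangle+z^tx_1^t\Big)+\lambda S(T)}_{\mathbf I}\;+\;\underbrace{\Big|\sum_tz^t\Big|-\tfrac52\sum_t(z^t)^2}_{\mathbf{II}}.\tag{2.2}$$

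The drift will come in rare bursts with random signs, which makes $\mathbf{II}$ large. To compensate, the team must tell agent 1 the sign of a burst while it lasts. Agent 3 cannot recognize a burst alone, so the team must also pay for such messages when there is no burst. The next lemma quantifies this.

Fix a deterministic team, a block of $b$ rounds with constant drift $z$, and the history before the block. Let $\mathbb E_z$ denote expectation over the block with Gaussian labels. Put
$$\bar x=\frac1b\sum_tx_1^t,\qquad V=\sum_t\|\delta^t\|^2+\#\{\text{exchanges in the block}\}.$$

Any array $(y_1^t,y_3^t,u^t)_{t\le b}$ defines a *muted run*. In it, the agents receive the feedback (2.1) computed from the array, and their requests are ignored. An agent whose request is ignored plays $0$ for the rest of the block. In this run, set
$$W_j=\min\Big\{1,\ \sum_t(\delta_j^t)^2+\#\{\text{requests by agents }j\text{ and }2\}\Big\},\qquad W=W_1+W_3,$$
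$$\tilde\delta_j^t=\delta_j^t\cdot\mathbf 1\Big\{\sum_{r\le t}(\delta_j^r)^2\le1\Big\}.$$
Then $\sum_t(\tilde\delta_j^t)^2\le W_j$. Let $\nu_z$ be the mean of $W$ when the array has independent standard normal entries.

**Lemma 2.5.** *If $b\varepsilon^2\le1/(32L)$, then*

1. $\mathbb E_0V\ge\nu_0/8$;
2. $\nu_{\pm\varepsilon}\le3\nu_0+1/T$;
3. $|\mathbb E_\varepsilon\bar x-\mathbb E_{-\varepsilon}\bar x|\le66(\nu_0+1/T)$.

The proof is in Appendix A. Pinsker's inequality would give a bound of order $\sqrt{\nu_0}$ in the third claim. The linear bound holds because the signal must cross two noisy links.

**Proof of Theorem 2.3.** *Reduction to $h_t$.* Write $h_t(x)=\frac12\|r(x)\|^2$, where $r$ is affine and its linear part has norm at most 2. Then
$$\nabla h_t\nabla h_t^\top\preceq\|r\|^2\,\nabla^2h_t,\qquad\|\nabla h_t\|\le2\|r\|.$$
If $|a_j^t|\le5\sqrt L$ for both $j$, then $\|r\|^2\le102L$ on $\mathcal X$. Since $D=2\sqrt3$, the cost $f_t=h_t/(102L)$ is then admissible.

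A team for $f_t$ becomes a team for $h_t$ once we rescale its observations and extend it arbitrarily to inadmissible inputs. Its cost for $f_t$ is at least $(\mathbf I+\mathbf{II})/(102L)$.

In both constructions below, each label is Gaussian or is bounded by $5\sqrt L$. So some label exceeds $5\sqrt L$ with probability at most $4T^{-5}$. As $\mathbb E(\mathbf I+\mathbf{II})^2=O(T^2L^2)$, this event contributes $o(1)$ to the expectation. It therefore suffices to prove
$$\mathbb E[\mathbf I+\mathbf{II}]=\Omega(b)$$
for the block lengths $b\ge1$ chosen below. Averaging then gives an admissible sequence of cost $\Omega(b/L)$.

In both parts, put
$$K=\lfloor T/b\rfloor\ge\frac T{2b},\qquad n=\lceil bL\rceil\le2bL,\qquad\varepsilon=\frac1{10\sqrt n}.$$
Then Lemma 2.5 applies. We use $K$ blocks of length $b$, and zero labels and drift in any leftover rounds. If $Z$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables and $\mathbb EZ^2=n$, Hölder's inequality gives
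$$\mathbb E|Z|\ge\frac{n^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{n^{3/2}}{(n+3n^2)^{1/2}}\ge\frac{\sqrt n}2.\tag{2.3}$$

*Part (a).* Let $b=\lfloor(\lambda T/(600\sqrt L))^{2/5}\rfloor$ and $p=n/K$. For large $T$ we have $p\le1/2$, and
$$33p\varepsilon b\le\frac{33\sqrt2}{5}\cdot\frac{b^{5/2}\sqrt L}{T}\le\frac\lambda{64}.$$
Use Gaussian labels. Independently in each block, let the drift be $\pm\varepsilon$ with probability $p/2$ each, and $0$ otherwise. This distribution does not depend on the team, so we may condition on the seed.

The terms $\langle a^t,\delta^t\rangle$ have conditional mean zero. By Lemma 2.5, given the history, the expected contribution of a block to $\mathbf I$ is at least
$$(1-p)\frac\lambda4\mathbb E_0V+\frac{p\varepsilon b}2\big(\mathbb E_\varepsilon\bar x-\mathbb E_{-\varepsilon}\bar x\big)\ge\frac{\lambda\nu_0}{64}-33p\varepsilon b\Big(\nu_0+\frac1T\Big)\ge-\frac1{64T}.$$
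Hence $\mathbb E\,\mathbf I\ge-1/64$. By (2.3),
$$\mathbb E\,\mathbf{II}\ge\tfrac12\varepsilon b\sqrt n-\tfrac52\varepsilon^2bn=b/40.$$
This proves (a).

*Part (b).* We may now generate costs by simulating the team, because a deterministic team behaves identically when the realized sequence is replayed. Let $\theta=(2000L)^{-2}$ and $b=\lfloor\sqrt{\lambda\theta T/128}\rfloor$. Then $n\le K/2$, $K\lambda\theta\ge64b$ and $\theta\ge1/T$. Before each block, compute $\nu_0$ from the history.

If $\nu_0>\theta$, or if $n$ bursts have already occurred, use Gaussian labels and zero drift. The expected contribution to $\mathbf I$ is at least $\lambda\nu_0/32$.

Otherwise, create a burst as follows. Consider a standard normal array and, in the muted run with drift $z=\pm\varepsilon$, the martingale sum
$$M=\sum_t\big((y_1^t+u^t)\tilde\delta_1^t+(y_3^t-u^t)\tilde\delta_3^t\big).$$
For each sign, Lemma 2.5 gives $\mathbb EW\le4\theta$, and so $\mathbb EM^2\le3\,\mathbb EW\le12\theta$. By Markov's inequality and Gaussian tails, with probability at least $1/2$ we have, for *both* signs,
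$$W\le40\theta,\qquad|M|\le11\sqrt\theta,\qquad|y_1^t+u^t|,\ |y_3^t-u^t|\le4\sqrt L\ \text{ for all }t.$$

Draw the array conditionally on this event. Then choose the sign of $z$ by a fair coin, and set $\xi_j^t=y_j^t-\delta_j^t$, with $\delta$ taken from the corresponding muted run. Since $W<1$, there are no requests and $\tilde\delta=\delta$. By induction on $t$, the real run equals the muted run. Its labels are bounded by $4\sqrt L+1\le5\sqrt L$.

Agent 1's feedback does not depend on the coin, so $\sum_tz^tx_1^t$ has mean zero. The rest of the block's contribution to $\mathbf I$ is $M-\frac34W\ge-12\sqrt\theta$. Thus all the bursts together contribute at least $-12n\sqrt\theta\ge-b/80$ in expectation.

Let $\beta$ be the probability that fewer than $n$ bursts occur. On that event, at least $K/2$ blocks have $\nu_0>\theta$. Therefore
$$\mathbb E\,\mathbf I\ge\beta\frac{K\lambda\theta}{64}-\frac b{80}\ge\beta b-\frac b{80}.$$
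Let $Z$ be the sum of all $n$ coin signs, including any unused ones. By (2.3) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathbf{II}\ge\varepsilon b\big(\mathbb E|Z|-\sqrt{n\beta}\big)-\frac b{40}\ge\frac b{40}-\frac{b\sqrt\beta}{10}.$$
Since $\beta-\sqrt\beta/10\ge-1/400$, we obtain $\mathbb E[\mathbf I+\mathbf{II}]\ge b/100$. ∎

## 3 Matching Upper Bounds with Priced Exchanges

From now on, $N$ and $\mathcal X$ are arbitrary, and exchanges pool only observed gradients.

Known algorithms match Theorem 2.3(b). OGD has regret at most $\sqrt T$ without exchanges. For general $\lambda$, hold the action fixed on blocks of length $\lceil\sqrt{\lambda T}\rceil$, exchange after each block, and run ONS on the block averages. These averages are admissible, and ONS has regret $O(d\log T)$ on admissible costs (Hazan et al., 2007). Hence $\mathrm{Cost}_\lambda(T)=O(d(1+\sqrt{\lambda T})L)$.

Matching Theorem 2.3(a) at $\lambda=1$ takes a new algorithm.

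### 3.1 Algorithmic Scheme

Rounds are grouped into blocks of length $b$, and blocks into *phases* of variable length. The horizon may cut the last block and phase short. Within a phase, the team mostly plays a fixed center, with three kinds of exception:

- *Probes* estimate gradients near the center.
- *Bets* exploit drift within the phase, and are updated lazily.
- *Guards* tell individual agents when an exchange may be needed, and reduce the cost enough to pay for it.

The parameters are
$$b=\lceil T^{2/5}\rceil,\qquad q=\frac1{130d},\qquad\tau=\frac{20L}q,\qquad\kappa=\frac{5\tau N}{qb},$$
$$s=\frac{2\kappa b+2\sqrt{bL}}q+\tau,\qquad B=\frac{7Nb}q,\qquad\eta'=\frac1{2B},\qquad\eta=\frac{q\eta'}{16200}.$$
If $\kappa>1$, the team runs OGD. Otherwise $b\ge\max\{\tau,L,36d^2\}$, and the team runs Algorithm 1, using the shared seed for every random choice.

For a block or phase $I$, write
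$$F_I=\sum_{t\in I}f_t,\qquad\hat g_I(x)=\frac1q\sum_{t\in I:\ t\text{ probes }x}\nabla f_t(x).$$

**Algorithm 1.** Start with the uniform distribution $\mu$ on $\mathcal X$.

1. **Start of a phase.** Let $m$ and $\Sigma$ be the mean and covariance of $\mu$. Let $\mathcal V=\{\pm\Sigma^{1/2}e_l/30:l\le d\}$, where $e_l$ are the coordinate vectors. Give each $v\in\mathcal V$ the weight $\pi_v=1/3$ and a bit $\chi_v\sim\mathrm{Bernoulli}(1/3)$.

2. **Each round.** Independently, choose each of the following $8d+1$ types with probability $q$. With the remaining probability, play $m$.
   - *Probe $x$*, for $x\in\{m\}\cup(m+\mathcal V)\cup(m+2\mathcal V)$: play $x$.
   - *Bet $v$*: play $m+\chi_vv$.
   - *Guard $v$*: play $(1-\kappa)(m+2v)+\kappa o_v$. Here $o_v$ is an OGD iterate with step size $D^2/\sqrt b$. It is restarted in each block and updated with the gradients observed in guard-$v$ rounds.

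3. **End of block $k$.** Agent $i$ computes
$$\rho_{k,i}=\sum_{v}\max_{x_i\in\mathcal X_i}\sum_{t\in k:\text{ guard }v}\langle\nabla_if_t(x^t),(m+2v)_i-x_i\rangle,\qquad c_{k,i}=\frac{N\rho_{k,i}}q+s.$$
Draw $\omega_k$ uniformly from $(0,1)$. Agent $i$ requests an exchange if $\omega_k\le3\eta'c_{k,i}$. It also requests one, and the phase ends, if its values $c_{\cdot,i}$ in this phase sum to at least $b$.

4. **Bits.** Define
$$\psi_{k,v}=\langle\hat g_k(m+v),v\rangle,\qquad\pi_{k+1,v}=\min\{2/3,\ \pi_{k,v}e^{-\eta'\psi_{k,v}}\}.$$
If there is an exchange, the agents compute these values and update the bits. A bit $\chi_v=1$ flips if $\omega_k\le1-\pi_{k+1,v}/\pi_{k,v}$. A bit $\chi_v=0$ flips if $\omega_k\le(\pi_{k+1,v}-\pi_{k,v})/(1-\pi_{k,v})$.

5. **End of phase $I$.** Multiply $\mu$ by $e^{-\eta\Phi_I}$ and normalize, where
$$\Phi_I(x)=\langle\hat g_I(m),x-m\rangle+\max_v\ \langle\hat g_I(m+2v)-\hat g_I(m),\,x-m-2v\rangle_+.$$

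Each $\Phi_I$ is convex, so $\mu$ stays log-concave. Appendix C shows that $m+3\mathcal V\subset\mathcal X$, so every action is feasible.

### 3.2 Cost Guarantee

**Theorem 3.1.** *For every fixed sequence of admissible costs, the team above satisfies*
$$\mathbb E[\mathrm{Regret}(T)+S(T)]=O\big(d^4\,T^{2/5}\log^{3/2}T\big).$$

**Remark 3.2.** The theorem bounds the sum. On some sequences, the team may make many exchanges and pay for them with negative regret.

Let $x^\star$ minimize $\sum_tf_t$. Put $\rho_k=\sum_i\rho_{k,i}$, $c_k=\max_ic_{k,i}$ and $\varphi(r)=(1-e^{-\eta'r})/\eta'$. Since $\rho_k\le b$ and $s\le5b/q$, we have $c_k\le6Nb/q$. The stopping rule then gives
$$\sum_{k\in I}c_k\le B\ \text{ for each phase }I,\qquad\#\{\text{phases}\}\le1+\frac1b\sum_kc_k.\tag{3.1}$$

**Lemma 3.3.** *(a) The guard rounds of block $k$ cost at most $\kappa(2d\sqrt b-\rho_k)$ more than playing the corresponding points $m+2v$.*

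*(b) Given the history before block $k$, we have $F_k(m+v)-F_k(m)\le\mathbb E[\varphi(\psi_{k,v})]$.*

*(c) There is an event $\mathcal G$ of probability at least $1-2/T^2$ on which two properties hold. First, for every block or phase $I$, each of its probe points $x$, and each $y$ that is one of its probe points or $x^\star$,*
$$\langle\hat g_I(x),y-x\rangle\le F_I(y)-F_I(x)+\tau.\tag{3.2}$$
*Second, for every block $k$, the values of $F_k$ on the convex hull of $m+2\mathcal V$ differ by at most $c_k-\tau$.*

On $\mathcal G$, applying (3.2) with $x=m+v$ and $y\in\{m,m+2v\}$ gives
$$|\psi_{k,v}|\le c_k.\tag{3.3}$$

**Lemma 3.4.** *On $\mathcal G$, consider a phase $I$ with distribution $\mu$, and put $\psi_v=\sum_{k\in I}\psi_{k,v}$. Then*
$$F_I(m)-F_I(x^\star)+\frac{5q}2\sum_v\big(F_I(m+2v)-F_I(m)\big)+\frac q3\sum_v\varphi(\psi_v)\le-\frac1\eta\log\int e^{-\eta\Phi_I}d\mu-\Phi_I(x^\star)+3\tau.$$

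The proofs are in Appendices B and C.

**Proof of Theorem 3.1.** If $\kappa>1$, then $T^{2/5}=O(d^3L)$, and OGD's bound $\sqrt T$ suffices. So assume $\kappa\le1$.

Consider the *ideal run*, in which the bits are updated after every block, with or without an exchange. Only the bet rounds depend on the bits. On $\mathcal G$, (3.1) and (3.3) keep all weights in $[0.2,0.55]$. Hence the cap $2/3$ is inactive, and both flip thresholds are at most $3\eta'c_k$. Every flip therefore coincides with an exchange, so the real and ideal runs agree on $\mathcal G$. Their expected costs differ by $O(1)$.

In the ideal run, given the round types before block $k$, the bit $\chi_v$ has mean $\pi_{k,v}$. It is also independent of the types in block $k$. Convexity gives
$$F_k(m+v)-F_k(m)\le\tfrac12\big(F_k(m+2v)-F_k(m)\big).$$
By Lemma 3.3(a) and (b), the expected ideal cost is thus at most $\mathbb E[\mathbf I+\mathbf{II}]$, where now
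$$\mathbf I=\sum_k\Big(F_k(m)-F_k(x^\star)+\frac{5q}2\sum_v\big(F_k(m+2v)-F_k(m)\big)+q\sum_v\pi_{k,v}\varphi(\psi_{k,v})\Big),$$
$$\mathbf{II}=\#\{\text{phases}\}+\sum_k\big(3\eta'c_k+\kappa(2d\sqrt b-\rho_k)\big).$$
Both are always $O(T)$ in absolute value, so it suffices to bound them on $\mathcal G$.

Within a phase, $\sum_k\pi_{k,v}\varphi(\psi_{k,v})$ telescopes to $\varphi(\psi_v)/3$. We can therefore sum Lemma 3.4 over the phases. The logarithms telescope to $-\eta^{-1}\log\int e^{-\eta\sum_I\Phi_I}d\mu_0$, where $\mu_0$ is uniform on $\mathcal X$.

The function $\sum_I\Phi_I$ is $T/(qD)$-Lipschitz. Restricting the integral to $x^\star+(\mathcal X-x^\star)/T$, which has measure $T^{-d}$, gives
$$\mathbf I\le\frac{dL}\eta+\frac1q+3\tau\,\#\{\text{phases}\}.$$
Using (3.1) and $3\eta'\le1/b$, we obtain
$$\mathbf I+\mathbf{II}\le\frac{dL}\eta+\frac1q+4\tau+\sum_k\Big(\frac{5\tau c_k}b-\kappa\rho_k+2d\kappa\sqrt b\Big).$$

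Since $c_k\le N\rho_k/q+s$, the choice of $\kappa$ cancels the terms in $\rho_k$. Each summand is then at most $5\tau s/b+2d\kappa\sqrt b$. From $\kappa b=O(d^3L)$ and $\kappa\le1$ we get $s=O(d^{5/2}\sqrt{bL})$, so each summand is $O(d^4L^{3/2}/\sqrt b)$. There are at most $2T/b$ blocks, and $dL/\eta=O(d^4bL)$. The total is $O\big(d^4L^{3/2}(b+T/b^{3/2})\big)$, as claimed. ∎

## 4 Discussion

Condition (1.1) lets decentralized agents keep the logarithmic regret of ONS. Under exp-concavity alone, three deterministic agents cannot improve on the convex rate by more than logarithmic factors, and randomized agents still have polynomial regret.

Three questions remain. Can a randomized team without exchanges reach $T^{2/5}$ by simulating them through its actions? Is the rate $(\lambda T)^{2/5}$ attainable for small prices? Finally, what happens with two agents? Lemma 2.5 needs two links and does not cover that case.

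## Appendix A. Proof of Lemma 2.5

**Four auxiliary laws.** Fix $z$. For $J\subseteq\{1,3\}$, let $P^J$ be the law of the array generated sequentially by
$$y_j^t=\mathbf 1\{j\in J\}\,\tilde\delta_j^t+\xi_j^t.$$
Here $\tilde\delta$ comes from the muted run, and $\xi,u$ are independent standard normals. Write $\mathbb E^J$ for expectation under $P^J$, so that $\nu_z=\mathbb E^\emptyset W$. Since $\tilde\delta^t$ depends only on earlier rounds,
$$\frac{dP^J}{dP^\emptyset}=\prod_{j\in J}R_j,\qquad R_j=\exp\sum_t\Big(\tilde\delta_j^ty_j^t-\tfrac12(\tilde\delta_j^t)^2\Big).$$

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The chain rule for relative entropy gives
$$H^2(P^J,P^{J'})\le\mathrm{KL}(P^J\|P^{J'})\le\frac12\sum_{j\in J\triangle J'}\mathbb E^JW_j.\tag{A.1}$$
Since $dP'\le2\,dP+2(\sqrt{dP}-\sqrt{dP'})^2$ and $0\le W\le2$, it follows that
$$\mathbb E^{J'}W\le2\,\mathbb E^JW+4H^2(P^J,P^{J'})\le4\,\mathbb E^JW.\tag{A.2}$$

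**First claim.** Couple the real run with the muted run under $P^{\{1,3\}}$ by using the same $\xi$ and $u$. They agree until an agent makes a request or some partial sum $\sum_r(\delta_j^r)^2$ exceeds 1. If this happens, then $V\ge1$ and $W\ge1$. Otherwise the runs coincide and $V=W$. In both cases $W\le2V$, so (A.2) at $z=0$ gives $\nu_0\le8\,\mathbb E_0V$.

The same coupling shows that
$$|\mathbb E_z\bar x-\mathbb E^{\{1,3\}}\bar x|\le2P^{\{1,3\}}(W\ge1)\le8\nu_z.\tag{A.3}$$

**Second claim.** By (2.1), $W_1$ is a function of $(y,u)$ that does not involve $z$. Likewise, $W_3$ is a fixed function of $(y,w)$.

Under $P^\emptyset$ with $z=\pm\varepsilon$, we have $w^t=-u^t+\zeta^t$. Here $\zeta^t=z(1+zx_3^t)$ is determined by the earlier values of $(y,w)$, and $\sum_t(\zeta^t)^2\le4b\varepsilon^2\le1/(8L)$. The log-likelihood ratio of $(y,w)$, relative to its law at $z=0$, is
$$-\sum_t\zeta^tu^t+\frac12\sum_t(\zeta^t)^2.$$
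It exceeds 1 only if the first term exceeds $1/2$. By the Gaussian martingale tail bound, this has probability at most $e^{-L}=1/T$. Since $W_3\le1$, we get $\nu_z\le e\,\nu_0+1/T$.

**Third claim.** In the muted run, $\bar x$ is a function of $(y_1,u)$ that does not involve $z$. This has two consequences.

- Under both $P^{\{3\}}$ and $P^\emptyset$, the array $(y_1,u)$ is standard normal. Hence $\mathbb E^{\{3\}}\bar x=\mathbb E^\emptyset\bar x$.
- The law $P^{\{1\}}$ does not depend on $z$, because $\tilde\delta_1$ does not. Hence $\mathbb E^{\{1\}}\bar x$ does not depend on $z$.

The first consequence gives
$$\mathbb E^{\{1,3\}}\bar x-\mathbb E^{\{1\}}\bar x=\mathbb E^\emptyset\big[\bar x\,(R_1-1)(R_3-1)\big].$$
Factoring $R_j-1=(\sqrt{R_j}-1)(\sqrt{R_j}+1)$ and applying the arithmetic–geometric mean inequality, we find
$$|(R_1-1)(R_3-1)|\le(\sqrt{R_1}-1)^2(R_3+1)+(\sqrt{R_3}-1)^2(R_1+1).$$
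The $P^\emptyset$-expectation of the right side is
$$\sum_{j\in\{1,3\}}\Big(H^2(P^{\{1,3\}},P^{\{j\}})+H^2(P^\emptyset,P^{\{j\}})\Big)\le\tfrac12\mathbb E^{\{1,3\}}W+\tfrac12\nu_z\le\tfrac52\nu_z,$$
by (A.1) and (A.2).

Together with (A.3), this shows that $\mathbb E_z\bar x$ is within $11\nu_z$ of a number that does not depend on $z$. Apply this with $z=\pm\varepsilon$ and use the second claim. ∎

## Appendix B. Proof of Lemma 3.3

For admissible $f$ and $x,y\in\mathcal X$, put $r=\langle\nabla f(x),y-x\rangle$. Then $|r|\le1$, and concavity of $e^{-f}$ gives
$$f(y)-f(x)\ge-\log(1-r)\ge r+r^2/4.\tag{B.1}$$
We also use $e^r\le1+r+r^2$ for $|r|\le1$.

**(a)** Fix $v$ and put $a=m+2v$ and $g^t=\nabla f_t(x^t)$. In this part, sums over $t$ run over the guard-$v$ rounds of block $k$. Let
$$\rho^v=\max_{x\in\mathcal X}\sum_t\langle g^t,a-x\rangle\ge0.$$
Since $\mathcal X$ is a product, $\sum_v\rho^v=\rho_k$. OGD has regret at most $\sqrt b$ on the linear costs $\langle g^t,\cdot\rangle$. By convexity,
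$$\sum_t\big(f_t(x^t)-f_t(a)\big)\le\kappa\sum_t\langle g^t,o_v^t-a\rangle\le\kappa(\sqrt b-\rho^v).$$
Summing over $v$ proves (a).

**(b)** Let $r_t=\langle\nabla f_t(m+v),v\rangle$ for $t$ in block $k$. Then $\mathbb E\psi_{k,v}=\sum_tr_t$, $\mathbb E\psi_{k,v}^2\le(b/q)\sum_tr_t^2$ and $|\psi_{k,v}|\le b/q$. Since $\eta'b/q\le1/4$,
$$\mathbb E\varphi(\psi_{k,v})\ge\mathbb E\psi_{k,v}-\eta'\,\mathbb E\psi_{k,v}^2\ge\sum_t\big(r_t-r_t^2/4\big).$$
By (B.1), the last sum is at least $F_k(m+v)-F_k(m)$.

**(c)** Fix an interval $I$ of consecutive blocks and condition on the history before it. Use the probe points in force at its start, as though the phase continued throughout $I$. With $r_t=\langle\nabla f_t(x),y-x\rangle$, (B.1) gives
$$\mathbb E\exp\Big(\frac q4\langle\hat g_I(x),y-x\rangle\Big)=\prod_{t\in I}\big(1+q(e^{r_t/4}-1)\big)\le\exp\Big(\frac q4\big(F_I(y)-F_I(x)\big)\Big).$$
So (3.2) fails with probability at most $e^{-q\tau/4}=T^{-5}$. There are at most $T^2$ intervals, and at most $36d^2\le T$ pairs $(x,y)$ for each. The total failure probability is at most $T^{-2}$.

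For the second property, let $x^\circ$ minimize $F_k$ and use the notation of (a). The Lipschitz bound and convexity give
$$\sum_{\text{guard }v}\big(f_t(a)-f_t(x^\circ)\big)\le\kappa b+\sum_{\text{guard }v}\langle g^t,x^t-x^\circ\rangle\le\rho^v+2\kappa b.$$
By Hoeffding's inequality, the left side is at least $q(F_k(a)-F_k(x^\circ))-2\sqrt{bL}$, except with probability $T^{-8}$. Since $\rho^v\le N\max_i\rho_{k,i}$, we get $F_k(a)-\min F_k\le c_k-\tau$. Convexity extends this bound to the convex hull of $m+2\mathcal V$. A union bound over $k$ and $v$ completes the proof. ∎

## Appendix C. Proof of Lemma 3.4

**Log-concave preliminaries.** A real log-concave variable $Y$ with mean 0 and variance 1 has density at most 1, and satisfies
$$\mathbb P(Y\ge0)\ge1/e,\qquad\mathbb P(|Y|>r)\le e^{1-r}$$
(Lovász and Vempala, 2007, Section 5). Linear images of $\mu$ are log-concave. So every closed half-space containing a point $m+3v$ has $\mu$-measure at least $1/e-1/10\ge1/4$. By separation, $m+3v\in\mathcal X$.

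The tail bound gives $\mathbb E|Y|^j\le e\cdot j!$. Hence $\mathbb Ee^{rY}\le1+6r^2$ for $|r|\le1/2$.

**Notation.** Drop the subscript $I$, and put
$$\ell_v=\langle\hat g(m),v\rangle,\qquad\zeta_v=\langle\hat g(m+2v),v\rangle,\qquad\Delta_v=F(m+2v)-F(m),$$
$$\Gamma=\min\Big\{2B,\ \max_v(\zeta_v-\ell_v)_+\Big\}.$$
Note that $\ell_{-v}=-\ell_v$. By (3.1), (3.3) and Lemma 3.3(c), the quantities $|\ell_v|$, $|\psi_v|$ and $|\Delta_v|$ are all at most $B$.

**The team's cost.** Inequality (3.2) gives
$$\Delta_v\le2\zeta_v+\tau,\qquad\psi_v\le F(m+2v)-F(m+v)+\tau\le\zeta_v+2\tau.$$
Using these inequalities when $\Gamma<2B$, and the bounds by $B$ otherwise, we get
$$\Delta_v/2\le\ell_v+\Gamma+\tau,\qquad\psi_v\le\ell_v+\Gamma+2\tau.$$
The function $\varphi$ is increasing and concave. Moreover, $\varphi'(\ell_v)\le2$ and $\varphi(r)+\varphi(-r)\le-\eta'r^2$. Since $13qd=1/10$, summing over $v$ yields
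$$\frac{5q}2\sum_v\Delta_v+\frac q3\sum_v\varphi(\psi_v)\le\frac{\Gamma+\tau}{10}-\frac{q\eta'}6\sum_v\ell_v^2.\tag{C.1}$$

**The integral.** Under $\mu$, the function $\ell(x)=\langle\hat g(m),x-m\rangle$ has mean zero and variance $\sigma^2=450\sum_v\ell_v^2$. Thus $\eta\sigma\le30\sqrt d\,\eta B\le1/20$. We also have $\eta\Gamma\le1$.

Everywhere, $\Phi\ge\ell$. If $\Gamma>0$, choose $v$ maximizing $\zeta_v-\ell_v$. Then $\Phi\ge\ell+\Gamma$ on the half-space
$$A=\{x:\langle\hat g(m+2v)-\hat g(m),\,x-m-3v\rangle\ge0\}.$$
Furthermore, $\int_Ae^{-\eta\ell}d\mu\ge\mu(A)-\eta\sigma\ge1/5$. For every value of $\Gamma$, it follows that
$$\int e^{-\eta\Phi}d\mu\le1+6\eta^2\sigma^2-\frac{1-e^{-\eta\Gamma}}5\le1+6\eta^2\sigma^2-\frac{\eta\Gamma}{10}.$$
By the choice of $\eta$,
$$-\frac1\eta\log\int e^{-\eta\Phi}d\mu\ge\frac\Gamma{10}-\frac{q\eta'}6\sum_v\ell_v^2.\tag{C.2}$$

**The comparator.** The value $\Phi(x^\star)$ equals either $\langle\hat g(m),x^\star-m\rangle$ or, for some $v$,
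$$\langle\hat g(m),2v\rangle+\langle\hat g(m+2v),x^\star-m-2v\rangle.$$
In both cases, (3.2) gives $\Phi(x^\star)\le F(x^\star)-F(m)+2\tau$. Combining this with (C.1) and (C.2) proves the lemma. ∎
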